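\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{Remark}{Remark}

\def\bfw{{\bf w}}\def\bfz{{\bf z}}\def\bfu{{\bf u}}\def\bfv{{\bf v}}
\def\bfx{{\bf x}}\def\bfy{{\bf y}}\def\bfq{{\bf q}}\def\bfr{{\bf r}}
\def\bfe{{\bf e}}\def\bfp{{\bf p}}\def\bft{{\bf t}}\def\bfone{{\bf 1}}
\def\bfxi{{\boldsymbol{\xi}}}\def\bfpi{{\boldsymbol{\pi}}}
\def\Re{\mathbb{R}}\def\bbS{\mathbb{S}}
\def\cL{\mathcal{L}}\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}\def\cO{\mathcal{O}}
\def\oT{\overline{T}}\def\oI{\overline{I}}\def\om{\overline{m}}
\DeclareMathOperator{\Proj}{Proj}\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\supp}{supp}
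\DeclareMathOperator{\conv}{conv}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Sparse SVM with Hard-Margin Loss: the Sharp Sparsity Threshold\\ for Convergence of the Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Xiu and Qi proved that their inexact proximal augmented Lagrangian method (iPAL) for the sparse support vector machine with hard-margin loss converges globally and linearly under a rank condition. That condition forces the sparsity level $s$ to be at least twice the number of samples. This paper finds the exact requirement for the unmodified method with a large fixed penalty. If $s$ exceeds the size of the larger class, then on almost every data set every run converges linearly to a strict local minimizer. For every smaller $s\ge2$ at which the cardinality constraint is not vacuous, convergence fails on an open set of data, even with exact steps. The obstruction is identified as well: for any sample size and almost all data, a run can fail only by staying near one of the two constant classifiers. On arbitrary data, every run settles near a single critical point, and a run with exact steps converges if and only if that point is {\rm P}-stationary. If the point has a unique multiplier, the worst-case linear rate of such runs tends to $\mu/(1+\mu)$ as the penalty grows, where $\mu$ is the proximal parameter.
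\end{abstract}

\section{Introduction}

Given samples $\bfx_1,\dots,\bfx_m\in\Re^{n-1}$ with labels $y_i\in\{1,-1\}$, the sparse support vector machine (SVM) with hard-margin loss is
\begin{equation}\label{HM}
\min_{\bfw\in\Re^n}\ f(\bfw):=\frac12\|\bfw\|^2+\lambda J(A\bfw+\bfone),\quad\mbox{s.t.}\quad \bfw\in\bbS:=\{\bfw:\ \|\bfw\|_0\le s\}.
\end{equation}
Here $\lambda>0$, $1\le s\le n$, the $i$th row of $A$ is $-y_i[\bfx_i^\top,1]$, and $J$ counts the positive entries of a vector. The last entry of $\bfw$ is the intercept. It is counted in $\|\bfw\|_0$, as in Problem (9) of \cite{ZXQ23}.

Zhang, Xiu and Qi \cite{ZXQ23,ZXQ25} solve \eqref{HM} by an inexact proximal augmented Lagrangian method (iPAL) with a fixed penalty $\rho$. Their main result \cite[Theorems 6 and 7]{ZXQ23} is that, for large $\rho$, the whole sequence converges linearly to a strict local minimizer, provided that
\begin{equation}\label{rank}
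\mbox{every $m\times\lfloor s/2\rfloor$ submatrix of $A$ has full row rank.}
\end{equation}
(Hypotheses and numbering are quoted from the arXiv version throughout.) Condition \eqref{rank} needs $s\ge2m$, whereas the simulations in \cite{ZXQ23} take $s=20$ and hundreds or thousands of samples. We determine how many features iPAL really needs. The answer is
\[
s>\om,\qquad\mbox{where $\om$ is the number of samples in the larger class.}
\]
We review the relevant literature before describing the results.

\subsection{Related work}

\noindent{\bf (A) Multiplier methods with a fixed penalty.}
The usual nonconvex analysis bounds the change of the multiplier by the change of the primal iterate, using surjectivity or a related regularity condition \cite{LP15,BST18,BN20}. The method of \cite{iNALM} for the $0/1$ loss follows this route, and \eqref{rank} is its counterpart under a cardinality constraint. It is remarked in \cite{ZXQ23}, without proof, that the rank condition can be restricted to the rows active along the iteration. The recent ADMM of \cite{BTW26} handles an $\ell_0$ penalty composed with a matrix of full row rank. Lin, Yang, Chen and Ma \cite{LYCM26} replace surjectivity by subtransversality, for a Lipschitz loss and a uniformly prox-regular set. This does not cover \eqref{HM}, since $J$ is discontinuous and $\bbS$ is not prox-regular when $s<n$.

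\noindent{\bf (B) Methods that avoid a rank condition.}
Safeguarded augmented Lagrangian methods treat cardinality constraints by allowing the penalty to grow, and their global theory concerns stationarity of accumulation points \cite{KRS21,JKMW23,BM26}. The dual Newton method of \cite{ZXQdual} needs no rank condition, but it requires a strongly convex regularizer and so excludes the constraint $\bfw\in\bbS$.

\noindent{\bf (C) Stationarity and degeneracy.}
{\rm P}-stationarity extends a notion of \cite{BE13}. It is claimed in \cite[Theorem 4]{ZXQ23} to be equivalent to local optimality. The journal version \cite{ZXQ25} instead characterizes local minimizers by pseudo KKT points and treats {\rm P}-stationarity as a sharper notion. We show that the two notions differ on an open set of data and that the difference prevents convergence. For convex SVMs, it has long been known that a constant classifier can be optimal \cite{RPV99}.

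\subsection{Main contributions}

{\bf (i) The sharp threshold.}
Let $2\le s<n$. Then iPAL with a large penalty converges on almost all data if and only if $s>\om$ (Theorem~\ref{Thm-Threshold}). For balanced classes, $s\ge2m$ is thus replaced by $s>m/2$. Below the threshold, perturbing the samples does not restore convergence. The bad set even has probability close to one for Gaussian samples with $s\log n\ll m<n$.

{\bf (ii) Convergence for any sample size.}
On every data set, each run stays eventually near one critical point, and it converges linearly if that point has a unique multiplier (Theorem~\ref{Thm-Global}). Under \eqref{rank} all critical points have this property. For almost all data of any size, all but the two constant classifiers have it. Hence every run either converges linearly to a strict local minimizer or eventually predicts one label for all samples (Corollary~\ref{Cor}).

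{\bf (iii) A necessary and sufficient condition, and the rate.}
On every data set, a run with exact steps converges if and only if its critical point is {\rm P}-stationary. If the multiplier is unique, the rate is $\mu/(1+\mu)+O(\rho^{-1/2})$, and the leading term cannot be lowered (Theorem~\ref{Thm-Rate}).

Several tools are borrowed. The reduction to convex quadratic programs and the form of the Lyapunov function come from \cite{ZXQ23}; see also \cite{LYCM26}. The error bound adapts the one for complementarity problems in \cite{MR94}. Confining an inexact descent method near one critical value is an idea used in \cite{BLMP24}. The inequality for exact steps is that of the convex proximal method of multipliers \cite{R76}.

\subsection{Organization}

Section~\ref{S2} fixes the notation and states an error bound. Section~\ref{S3} classifies the critical points. Section~\ref{S4} recalls iPAL and gives the convergence results, and Section~\ref{S5} shows that they are sharp. The proofs are in the Appendix.

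\section{Preliminaries and a Global Error Bound}\label{S2}

\subsection{Notation and Definitions}

We write $[n]:=\{1,\dots,n\}$, $\oT$ for the complement of an index set $T$, $A_{I,T}$ for a submatrix, and $\bfe_n$ for the last unit vector. The matrix $X\in\Re^{m\times(n-1)}$ has rows $\bfx_i^\top$. The labels are fixed, the classes are $K_y:=\{i:y_i=y\}$, and $\om:=\max\{|K_1|,|K_{-1}|\}$. A property holds for \emph{almost every} $X$ if it holds outside the zero set of a nonzero polynomial.

Let $\cT_s(\bfw)$ be the family of sets that index $s$ entries of $\bfw$ of largest magnitude. The points of $\Proj_\bbS(\bfw)$ are obtained by zeroing $\bfw$ outside one such set. For $\beta>0$, let
\[
\Phi(\bft):=\min_{\bfxi}\Big\{\lambda J(\bfxi)+\frac{\|\bfxi-\bft\|^2}{2\beta}\Big\}=\sum_{i=1}^m\min\Big\{\lambda,\frac{(t_i)_+^2}{2\beta}\Big\},\qquad \nu:=\sqrt{2\beta\lambda}.
\]
The set of minimizers is $\Prox_{\beta\lambda J}(\bft)$. One of them is obtained by zeroing the entries of $\bft$ that lie in $(0,\nu)$. For $\bfw\in\bbS$, let
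\[
I(\bfw):=\{i:(A\bfw+\bfone)_i\le0\},\qquad
T(\bfw):=\begin{cases}\supp\bfw,&\|\bfw\|_0=s,\\ [n],&\|\bfw\|_0<s.\end{cases}
\]

\subsection{Convex pieces}

A \emph{piece} is a pair $P=(T,I)$ with $T\subseteq[n]$ and $I\subseteq[m]$. We identify it with the problem
\[
\min\ \tfrac12\|\bfw\|^2,\quad\mbox{s.t.}\quad\bfw_{\oT}=0,\quad(A\bfw+\bfone)_I\le0 .
\]
A feasible piece has a unique solution $\bfw_P$, and we put $F(P):=\frac12\|\bfw_P\|^2+\lambda(m-|I|)$. Note that $f(\bfw_P)\le F(P)$. The KKT system of $P$ is $H_P(\bfw,\bfz)=0$, where
\[
H_P(\bfw,\bfz):=\big[(\bfw+A^\top\bfz)_T;\ \bfw_{\oT};\ \min\{\bfz_I,-(A\bfw+\bfone)_I\};\ \bfz_{\oI}\big].
\]
Its solution set is $\{\bfw_P\}\times Z_P$ with $Z_P\neq\varnothing$.

\begin{lemma}[Global error bound]\label{Lem-EB}
For every feasible piece $P$, the set $Z_P$ is compact and there is $C_P>0$ with
\[
\|\bfw-\bfw_P\|+\dist(\bfz,Z_P)\le C_P\|H_P(\bfw,\bfz)\|\qquad\forall\,(\bfw,\bfz)\in\Re^n\times\Re^m .
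\]
\end{lemma}

\section{Stationarity and the Constant Classifiers}\label{S3}

\begin{definition}
A point $\bfw$ is \emph{{\rm P}-stationary} \cite{ZXQ23} if there are $\bfz$ and $\alpha,\beta>0$ with
\begin{equation}\label{Pstat}
\bfw\in\Proj_\bbS\big(\bfw-\alpha(\bfw+A^\top\bfz)\big),\qquad\bfxi\in\Prox_{\beta\lambda J}(\bfxi+\beta\bfz),\qquad\bfxi=A\bfw+\bfone .
\end{equation}
It is \emph{critical} if it solves a piece $(T,I)$ with $|T|=s$. A critical point is \emph{regular} if the union of the sets $Z_P$, over all such pieces that it solves, is a single point.
\end{definition}

Let $\cW$ be the set of critical points and $\cV$ the set of values $F(P)$ of the feasible pieces with $|T|=s$. Both sets are finite. The next lemma is essentially known; compare \cite{ZXQ23,ZXQ25}.

\begin{lemma}\label{Lem-Stat}
Let $\bfw\in\bbS$.
\begin{itemize}
\item[(i)] $\bfw$ is {\rm P}-stationary if and only if it solves the piece $(T(\bfw),I(\bfw))$. Any $\bfz$ in \eqref{Pstat} is a multiplier of this piece.
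\item[(ii)] $\bfw$ is a local minimizer of \eqref{HM} if and only if it solves $(T,I(\bfw))$ for every $T\supseteq\supp\bfw$ with $|T|=s$. It is then a strict local minimizer. In particular, {\rm P}-stationary points are strict local minimizers.
\end{itemize}
\end{lemma}

The points $\pm\bfe_n$ are the \emph{constant classifiers}. Whatever the samples are, the whole class $K_y$ lies exactly on the margin of $y\bfe_n$.

\begin{lemma}[Constant classifiers]\label{Lem-Const}
Let $s\ge2$ and $y\in\{1,-1\}$. Then $y\bfe_n$ is {\rm P}-stationary if and only if $0\in\conv\{\bfx_i:i\in K_y\}$. It is critical (resp.\ a local minimizer) if and only if $0\in\conv\{(\bfx_i)_S:i\in K_y\}$ for some (resp.\ every) $S\subseteq[n-1]$ with $|S|=s-1$.
\end{lemma}

No other degeneracy survives a perturbation of the samples.

\begin{theorem}[Regularity of critical points]\label{Thm-Regular}
\begin{itemize}
\item[(i)] Under \eqref{rank}, every critical point is regular.
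\item[(ii)] For almost every $X$, every critical point other than $\pm\bfe_n$ is regular.
\item[(iii)] If $s>\om$, then for almost every $X$ every critical point is regular.
\end{itemize}
\end{theorem}

\section{Inexact Proximal Augmented Lagrangian Method}\label{S4}

\subsection{Framework of iPAL}

For $\bfu=(\bfw,\bfxi)\in\bbS\times\Re^m$, the augmented Lagrangian is
\[
\cL_\rho(\bfu,\bfz):=\frac12\|\bfw\|^2+\langle\bfz,A\bfw+\bfone-\bfxi\rangle+\frac\rho2\|A\bfw+\bfone-\bfxi\|^2+\lambda J(\bfxi).
\]
Step $k\ge1$ of iPAL approximately minimizes
\begin{equation}\label{sub}
\cL_\rho(\bfu,\bfz^{k-1})+\frac\mu2\|\bfw-\bfw^{k-1}\|^2=:g_{k-1}(\bfu)+\lambda J(\bfxi)\qquad\mbox{over }\bbS\times\Re^m
\end{equation}
to obtain $\bfu^k$, and then sets
\begin{equation}\label{mult}
\bfz^k=\bfz^{k-1}+\rho\bfr^k,\qquad\bfr^k:=A\bfw^k+\bfone-\bfxi^k .
\end{equation}
The quadratic $g_{k-1}$ is strongly convex. The Lipschitz constant $\ell_g$ of its gradient does not depend on $k$ and satisfies $\rho\le\ell_g\le1+\mu+\rho(1+\|A\|^2)$. We have $\nabla_\bfxi g_{k-1}(\bfu^k)=-\bfz^k$ and
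\[
\nabla_\bfw g_{k-1}(\bfu^k)=\bfq^k:=\bfw^k+\mu(\bfw^k-\bfw^{k-1})+A^\top\bfz^k .
\]
Put $d_k:=\|\bfw^k-\bfw^{k-1}\|$, pick $T_k\in\cT_s(\bfw^k-\alpha\bfq^k)$, and let $\Gamma_k:=\{i:\xi^k_i+\beta z^k_i\notin(0,\nu)\}$. In this notation the stopping criteria of \cite[Algorithm 1]{ZXQ23} are $\bfw^k\in\bbS$ and
\begin{align}
\cL_\rho(\bfu^k,\bfz^{k-1})+\tfrac\mu2d_k^2&\le\cL_\rho(\bfu^{k-1},\bfz^{k-1}),\tag{C1}\label{C1}\\
\big\|[\bfq^k_{T_k};\bfw^k_{\oT_k}]\big\|&\le c_1d_k,\tag{C2}\label{C2}\\
\big\|[\bfz^k_{\Gamma_k};\bfxi^k_{\overline\Gamma_k}]\big\|&\le c_2d_k^2,\tag{C3}\label{C3}\\
\tfrac\beta2\|\bfz^k\|^2+\lambda J(\bfxi^k)-\Phi(\bfxi^k+\beta\bfz^k)&\le\vartheta_k,\tag{C4}\label{C4}
\end{align}
where $0<\vartheta_k\to0$. A \emph{run} is any sequence that satisfies these criteria and \eqref{mult}, from any initial point with $\bfw^0\in\bbS$. It is \emph{exact} if the left-hand sides of \eqref{C2}--\eqref{C4} vanish for all $k$. Exactness asks only for stationary points of the subproblems.

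\medskip
\noindent\textbf{Parameter Setup:} Fix any $\mu,c_1,c_2>0$ and $c_0\in(0,1)$. Take
\begin{equation}\label{para}
\rho\ge\bar\rho,\qquad0<\alpha<1/\ell_g,\qquad c_0/\ell_g\le\beta<1/\ell_g .
\end{equation}
The threshold $\bar\rho\ge1$ and the constants denoted by $C$ depend only on $A,s,\lambda,\mu,c_0,c_1,c_2$. In particular, they do not depend on the run or its initial point. All statements below hold once $\bar\rho$ is large enough.

\medskip
The upper bounds on $\alpha,\beta$ are those of the inner solver in \cite{ZXQ23}. They ensure that exact runs exist from every initial point. Indeed, a proximal gradient step with these stepsizes strictly decreases \eqref{sub} unless it leaves the point unchanged. So a global minimizer of \eqref{sub} satisfies \eqref{C1} and has zero residuals in \eqref{C2}--\eqref{C4}.

\subsection{Convergence of iPAL}

Each iterate determines a piece $P_k:=(T_k,I_k)$, where $I_k:=\{i:\xi^k_i\le0\}$. These pieces may change forever, but their solution does not.

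\begin{proposition}[Localization]\label{Prop-Loc}
Let the data be arbitrary and let \eqref{para} hold. For every run there is a critical point $\bfw^*$ such that, for all large $k$, the piece $P_k$ is feasible and
\[
\bfw_{P_k}=\bfw^*,\qquad\|\bfw^k-\bfw^*\|\le C\rho^{-1/4},\qquad\|\bfz^k\|\le C .
\]
\end{proposition}

We call $\bfw^*$ the \emph{anchor} of the run and write $\bfxi^*:=A\bfw^*+\bfone$ and $\bfu^*:=(\bfw^*,\bfxi^*)$. A run \emph{converges at rate} $\tau\in(0,1)$ if $\|\bfu^k-\bfu^*\|+\|\bfz^k-\bfz^*\|=O(\tau^k)$ for some $\bfz^*$.

\begin{theorem}[Global convergence]\label{Thm-Global}
Let the data be arbitrary, let \eqref{para} hold, and consider a run with anchor $\bfw^*$.
\begin{itemize}
\item[(i)] If $\bfw^*$ is regular, the run converges at a rate $\tau<1$ that depends neither on the run nor on $\rho$. The limit satisfies \eqref{Pstat} with the given $\alpha,\beta$, the point $\bfw^*$ is a strict local minimizer, and $|\cL_\rho(\bfu^k,\bfz^k)-f(\bfw^*)|=O(\tau^{2k})$.
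\item[(ii)] If $\{\bfw^k\}$ converges, then its limit is $\bfw^*$, and $\bfw^*$ is {\rm P}-stationary.
\item[(iii)] Conversely, if the run is exact and $\bfw^*$ is {\rm P}-stationary, then the run converges at some rate $\tau<1$.
\end{itemize}
\end{theorem}

\begin{theorem}[Sharp linear rate]\label{Thm-Rate}
Let \eqref{para} hold and $\theta:=\mu/(1+\mu)$. Every exact run with a regular anchor converges at rate $\theta+C\rho^{-1/2}$. On every data set, some such run has $\|\bfw^k-\bfw^*\|=\theta^k\|\bfw^0-\bfw^*\|>0$ for all $k$.
\end{theorem}

Combining Theorem~\ref{Thm-Regular}, Proposition~\ref{Prop-Loc} and Theorem~\ref{Thm-Global}(i) gives the following.

\begin{corollary}\label{Cor}
Let \eqref{para} hold. Under \eqref{rank}, every run converges linearly to a strict local minimizer. For arbitrary $m,n,s$ and almost every $X$, every run either does so or stays eventually within $C\rho^{-1/4}$ of one constant classifier. In the latter case $\bfw^k$ eventually assigns the same label to all samples.
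\end{corollary}

\begin{Remark}
Under \eqref{rank}, the analysis in \cite{ZXQ23} gives an explicit penalty threshold and needs no lower bound on $\beta$. Our $\bar\rho$ involves the constants of Lemma~\ref{Lem-EB} and the gaps in $\cW$ and $\cV$. It may be large, and we do not claim that it is easy to compute.
\end{Remark}

\section{Nonconvergence below the Threshold}\label{S5}

By Theorem~\ref{Thm-Global}(ii), a run cannot converge if its anchor is not {\rm P}-stationary. Such anchors do occur.

\begin{theorem}[Nonconvergence]\label{Thm-Fail}
Let \eqref{para} hold.
\begin{itemize}
\item[(i)] Every local minimizer is the anchor of an exact run. If it is not {\rm P}-stationary, then $\{\bfw^k\}$ does not converge along this run.
\item[(ii)] Suppose that no global minimizer is {\rm P}-stationary and that $\mu\le\bar\mu$, where $\bar\mu>0$ depends only on $A,s,\lambda$. If the subproblems \eqref{sub} are solved globally, then $\{\bfw^k\}$ fails to converge from every initial point.
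\end{itemize}
\end{theorem}

For $s\ge2$, let $\cO$ be the set of all $X$ such that every class $K_y$ of size $\om$ satisfies
\begin{equation}\label{Oset}
0\notin\conv\{\bfx_i:i\in K_y\},\qquad0\in\operatorname{int}\conv\{(\bfx_i)_S:i\in K_y\}\quad\forall\,S\subseteq[n-1],\ |S|=s-1 .
\end{equation}
For $s=2$ and $n=3$, an example is given by the positive samples $(2,-1)$ and $(-1,2)$ together with any one negative sample.

\begin{proposition}\label{Prop-Open}
Let $2\le s<n$ and $s\le\om$.
\begin{itemize}
\item[(i)] The set $\cO$ is nonempty, open and invariant under positive scaling. For $X\in\cO$ and every $\lambda>0$, a constant classifier is a local minimizer that is not {\rm P}-stationary.
\item[(ii)] If $X\in\cO$, $\lambda\om>1/2$ and $\sqrt{2\lambda ms}\,\max_{i,j}|X_{ij}|<\min\{1,\lambda\}$, then no global minimizer is {\rm P}-stationary.
\item[(iii)] If $\om<n$ and the samples are drawn independently from a centered nondegenerate Gaussian law, then $X\in\cO$ with probability at least $1-4(n\om)^{s-1}2^{-\om}$.
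\end{itemize}
\end{proposition}

The main result now follows. Part (i) combines Theorems~\ref{Thm-Regular}(iii) and~\ref{Thm-Global}(i). Part (ii) combines Theorem~\ref{Thm-Fail} and Proposition~\ref{Prop-Open}.

\begin{theorem}[Sharp sparsity threshold]\label{Thm-Threshold}
Let $2\le s<n$, let the labels and $\lambda>0$ be arbitrary, and let \eqref{para} hold.
\begin{itemize}
\item[(i)] If $s>\om$, then for almost every $X$, every run of iPAL converges linearly to a {\rm P}-stationary pair whose primal part is a strict local minimizer of \eqref{HM}.
\item[(ii)] If $s\le\om$, then for every $X$ in the nonempty open set $\cO$ there is an exact run along which $\{\bfw^k\}$ does not converge. If also $\lambda\om>1/2$, then for $X$ in a nonempty open subset of $\cO$ and $\mu\le\bar\mu$, no run with globally solved subproblems converges.
\end{itemize}
\end{theorem}

\section{Conclusion}

On almost all data, iPAL needs only one more nonzero weight than there are samples in the larger class. With fewer, the constant classifiers can trap it, and on almost all data nothing else can. Two questions are left open. One is to bound $\bar\rho$ usefully for a given model of the data. The other is how much inexactness Theorem~\ref{Thm-Global}(iii) tolerates when the multiplier is not unique.

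\appendix

\section{Proofs on Pieces and Critical Points}

\pf{Lemma~\ref{Lem-EB}}
Let $H^0_P$ be $H_P$ with the vector $\bfone$ deleted, and suppose $H_P^0(\bfw,\bfz)=0$. Then $\bfz\ge0$ and $\|\bfw\|^2=-\langle\bfz,A\bfw\rangle=0$, so $(A^\top\bfz)_T=0$. It follows that $0=\langle\bfz,A\bfw_P\rangle\le-\|\bfz\|_1$, and $\bfz=0$. Thus the continuous, positively homogeneous map $H^0_P$ vanishes only at the origin. Since $\|H_P-H_P^0\|\le\sqrt m$, we get
\begin{equation}\label{growth}
\|(\bfw,\bfz)\|\le C(1+\|H_P(\bfw,\bfz)\|).
\end{equation}
In particular $Z_P$ is compact.

Cover the space by finitely many closed polyhedra $Q$ on which $H_P$ is affine. If $H_P$ has a zero in $Q$, Hoffman's lemma \cite{H52} bounds the distance from a point of $Q$ to $Q\cap H_P^{-1}(0)$ by a multiple of $\|H_P\|$. Otherwise the closed polyhedron $H_P(Q)$ misses the origin. Then $\|H_P\|$ is bounded away from zero on $Q$, and \eqref{growth} gives the bound there.
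\epf

\pf{Lemma~\ref{Lem-Stat}}
(i) Put $\bfq=\bfw+A^\top\bfz$. The first inclusion in \eqref{Pstat} says that $q_j=0$ on $\supp\bfw$ and that elsewhere $\alpha|q_j|$ is at most the $s$th largest magnitude in $\bfw$. This holds for some $\alpha>0$ exactly when $\bfq_{T(\bfw)}=0$. The second inclusion says that, for each $i$, either $z_i=0$ and $\xi_i\notin(0,\nu)$, or $\xi_i=0$ and $0\le\beta z_i\le\nu$. This holds for some $\beta>0$ exactly when $\bfz\ge0$ and $z_i\xi_i=0$ for all $i$. Together these are the KKT conditions of $(T(\bfw),I(\bfw))$.

(ii) For $\bfv\in\bbS$ near $\bfw$ we have $\supp\bfv\supseteq\supp\bfw$ and $I(\bfv)\subseteq I(\bfw)$. If the last inclusion is strict, then $f(\bfv)\ge f(\bfw)+\lambda/2$. It is an equality exactly when $\bfv$ is feasible for one of the listed pieces, and then $f(\bfv)-f(\bfw)=\frac12(\|\bfv\|^2-\|\bfw\|^2)$. The equivalence and strictness follow because the pieces are strongly convex. The last claim holds because each listed $T$ lies in $T(\bfw)$.
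\epf

\pf{Lemma~\ref{Lem-Const}}
At $\bfw=y\bfe_n$, the vector $A\bfw+\bfone$ equals $0$ on $K_y$ and $2$ elsewhere. For $\bfz$ supported on $K_y$,
\[
\bfw+A^\top\bfz=y\Big[-\sum_iz_i\bfx_i;\ 1-\sum_iz_i\Big].
\]
So $y\bfe_n$ solves $(T,I)$ if and only if $n\in T$, $I\subseteq K_y$ and $0\in\conv\{(\bfx_i)_{T\setminus\{n\}}:i\in I\}$. Now apply Lemma~\ref{Lem-Stat}, noting that $T(y\bfe_n)=[n]$.
\epf

\pf{Theorem~\ref{Thm-Regular}}
(i) Let $\bfz,\bfz'$ be multipliers of pieces $(T,I)$, $(T',I')$ that have $|T|=|T'|=s$ and the same solution $\bfw$. Then $A^\top(\bfz-\bfz')$ vanishes on $T\cap T'$. If $|T\cap T'|\ge\lfloor s/2\rfloor$, this gives $\bfz=\bfz'$. Otherwise $|T\setminus T'|\ge\lfloor s/2\rfloor$, and $A^\top\bfz=-\bfw=0$ on $T\setminus T'$. Hence $\bfz=0$, and likewise $\bfz'=0$.

(ii) Let $|T|=s$, $S:=T\setminus\{n\}$, and $B\subseteq[m]$ with $1\le|B|\le s$. When $A_{B,T}$ has independent rows, let $\bfp^{B,T}$ be the least-norm solution of $A_{B,T}\bfp_T=-\bfone$, $\bfp_{\oT}=0$. It is a rational function of $X_{B,S}$. Call $(B,T)$ \emph{exceptional} if $n\in T$, $|B|=s$ and $B$ lies in one class $K_y$. In that case $\bfp^{B,T}=y\bfe_n$.

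For any other pair, $S\ne\varnothing$, and we claim that no entry $p^{B,T}_j$ with $j\in T$ vanishes identically. The columns indexed by $S$ can be permuted. So it suffices to find one $X$ with $\bfp_S\neq0$ and, if $n\in T$, with $p_n\ne0$. This is clear if $n\notin T$. If $n\in T$, the system is $X_{B,S}\bfp_S+p_n\bfone=\bfy_B$, and there are two cases.
\begin{itemize}
\item If $|B|<s$, take $X_{B,S}=[D,0]$ with $D$ diagonal and invertible. Then
\[
p_n=\frac{\bfone^\top D^{-2}\bfy_B}{1+\bfone^\top D^{-2}\bfone},
\]
which is nonzero for a suitable $D$. Since $|p_n|<1$, also $\bfp_S\ne0$.
\item If $|B|=s$, then $B$ meets both classes, so $\bfy_B-\bfone$ and $\bfone$ are independent. Take $\bfy_B-\bfone$ as the first column of $X_{B,S}$ and choose the others so that $[X_{B,S},\bfone]$ is invertible. Then $p_n$ and the first entry of $\bfp_S$ equal $1$.
\end{itemize}
This proves the claim. For such a pair and $i\notin B$, the function $(A\bfp^{B,T}+\bfone)_i$ does not vanish identically either, because it is affine in $\bfx_i$ with a nonzero linear part. Hence, for almost every $X$, every nonexceptional pair with independent rows satisfies
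\begin{equation}\label{generic}
\supp\bfp^{B,T}=T,\qquad\{i:(A\bfp^{B,T}+\bfone)_i=0\}=B .
\end{equation}

Fix such an $X$. Let $\bfw\neq\pm\bfe_n$ solve a piece $(T,I)$ with $|T|=s$ and multiplier $\bfz$. If $\bfw=0$, no constraint is active, so every multiplier is zero. Otherwise choose $B\subseteq\supp\bfz$ indexing a basis of the row space of $A_{\supp\bfz,T}$. The vector $\bfw_T$ lies in this space and $A_{B,T}\bfw_T=-\bfone$. Thus $\bfw=\bfp^{B,T}$, and the pair is not exceptional. By \eqref{generic}, every piece in the definition of regularity has this same $T$, and each of its multipliers is supported on $B$. The equation $A_{B,T}^\top\bfz_B=-\bfw_T$ then determines the multiplier.

(iii) If $\om\le s-1$, then for almost every $X$ the vectors $(\bfx_i)_S$, $i\in K_y$, are linearly independent for both $y$ and all $S$ with $|S|=s-1$. By Lemma~\ref{Lem-Const}, $\pm\bfe_n$ are not critical, and (ii) applies.
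\epf

\section{Proof of Proposition~\ref{Prop-Loc}}

The proof has three steps.
\begin{itemize}
\item The criteria make $(\bfw^k,\bfz^k)$ an approximate KKT pair of $P_k$.
\item The pieces $P_k$ are eventually feasible, and the iterates are eventually bounded independently of $\rho$.
\item The augmented Lagrangian can then rise by only $O(1/\rho)$ per step, which confines it near one value in $\cV$.
\end{itemize}
From now on $C$ may change from line to line, and $\bar\rho$ is increased finitely many times. The meaning of ``large $k$'' may depend on the run and on $\rho$. By \eqref{para}, $\alpha,\beta\le1/\rho$ and $\beta\ge1/(C\rho)$, so $\nu\ge1/(C\sqrt\rho)$. Put
\[
\cL_k:=\cL_\rho(\bfu^k,\bfz^k),\qquad\varepsilon_k:=(d_k^2+\|\bfr^k\|^2)^{1/2},\qquad
\pi^k_i:=\begin{cases}\min\{z^k_i,-\xi^k_i\},&i\in I_k,\\ z^k_i,&i\notin I_k.\end{cases}
\]
By \eqref{C1} and \eqref{mult},
\begin{equation}\label{descent}
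\cL_k\le\cL_{k-1}-\frac\mu2d_k^2+\rho\|\bfr^k\|^2 .
\end{equation}

\begin{lemma}\label{Lem-Res}
Along every run $\bfpi^k\to0$, and $\bfpi^k=0$ if the run is exact. For large $k$,
\[
\xi^k_i\ge\nu/2\quad(i\notin I_k),\qquad\|\bfpi^k\|\le c_2d_k^2,\qquad\|H_{P_k}(\bfw^k,\bfz^k)\|\le C\varepsilon_k .
\]
\end{lemma}

\pf{Lemma~\ref{Lem-Res}}
We drop the superscript $k$ and put $t_i=\xi_i+\beta z_i$. The left-hand side of \eqref{C4} is a sum over $i$ of terms that are nonnegative by the definition of $\Phi$. So each term is at most $\vartheta_k$.
\begin{itemize}
\item If $\xi_i>0$, the term is at least $\beta z_i^2/2$ and at least $\lambda-(t_i)_+^2/(2\beta)$. Hence $|\pi_i|\le\sqrt{2\vartheta_k/\beta}$ and, for large $k$, $\xi_i\ge\sqrt{2\beta(\lambda-\vartheta_k)}-\sqrt{2\beta\vartheta_k}\ge\nu/2$.
\item If $\xi_i\le0$ and $t_i\le0$, the term is $\beta z_i^2/2$. Hence $|\pi_i|\le|z_i|\le\sqrt{2\vartheta_k/\beta}$.
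\item If $\xi_i\le0<t_i$, the term is at least $((t_i+|\xi_i|)^2-t_i^2)/(2\beta)\ge\xi_i^2/(2\beta)$. Hence $0\le\pi_i\le|\xi_i|\le\sqrt{2\beta\vartheta_k}$.
\end{itemize}
This proves the first sentence and the first inequality.

Let $k$ be so large that also $\|\bfpi\|\le\min\{1,\nu/2\}$. The second inequality is then trivial if $c_2d_k^2\ge\nu/2$. Otherwise \eqref{C3} shows that each $i\notin\Gamma_k$ has $|\xi_i|<\nu/2$. Such an $i$ falls under the third case, so $|\pi_i|\le|\xi_i|$. Since $|\pi_i|\le|z_i|$ for every $i$, \eqref{C3} gives $\|\bfpi\|\le c_2d_k^2$.

Finally, $\|\bfpi\|\le\|\bfpi\|^{1/2}\le\sqrt{c_2}\,d_k$, and \eqref{C2} gives $\|H_{P_k}(\bfw,\bfz)\|\le(c_1+\mu)d_k+\|\bfpi\|+\|\bfr\|$.
\epf

\begin{lemma}\label{Lem-Bound}
For large $k$, the piece $P_k$ is feasible, $\|\bfw^k\|+\|\bfz^k\|\le C$, $\|\bfr^k\|\le C/\rho$, and
\begin{equation}\label{EBk}
\|\bfw^k-\bfw_{P_k}\|+\dist(\bfz^k,Z_{P_k})\le C\varepsilon_k .
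\end{equation}
\end{lemma}

\pf{Lemma~\ref{Lem-Bound}}
All estimates are for large $k$. Since $\Phi\le\lambda m$, \eqref{C4} gives $\|\bfz^k\|\le C\sqrt\rho$, and so $\|\bfr^k\|\le C/\sqrt\rho$. Therefore $|\cL_k-\frac12\|\bfw^k\|^2|\le C$, and \eqref{descent} yields
\begin{equation}\label{crude}
\|\bfw^k\|^2+\mu d_k^2\le\|\bfw^{k-1}\|^2+C .
\end{equation}
We use the following consequence twice. For $M\ge1$,
\begin{equation}\label{boot}
\|\bfw^k\|\le C(M+d_k)\ \mbox{ for large }k\quad\Longrightarrow\quad\|\bfw^k\|+d_k\le CM\ \mbox{ for large }k .
\end{equation}
Indeed, the premise gives $d_k^2\ge\|\bfw^k\|^2/(2C^2)-M^2$. Then \eqref{crude} becomes the contraction $(1+c)\|\bfw^k\|^2\le\|\bfw^{k-1}\|^2+CM^2$, with $c>0$ independent of $\rho$ and of the run.

By \eqref{C2}, $\|\bfw^k\|\le\|A\|\|\bfz^k\|+Cd_k$. So \eqref{boot} applies with $M=\sqrt\rho$, and $\|\bfq^k\|\le C\sqrt\rho$. Because $\bfw^k\in\bbS$,
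\[
\|(\bfw^k-\alpha\bfq^k)_{\oT_k}\|=\dist(\bfw^k-\alpha\bfq^k,\bbS)\le\alpha\|\bfq^k\| .
\]
Hence $\|\bfw^k_{\oT_k}\|\le2\alpha\|\bfq^k\|\le C/\sqrt\rho$. For large $\bar\rho$ it follows that
\[
A_{I_k,T_k}\bfw^k_{T_k}+\bfone=\bfxi^k_{I_k}+\bfr^k_{I_k}-A_{I_k,\oT_k}\bfw^k_{\oT_k}\le\tfrac12\bfone .
\]
Thus $2\bfw^k_{T_k}$, extended by zeros, is feasible for $P_k$.

There are finitely many pieces, so Lemmas~\ref{Lem-EB} and~\ref{Lem-Res} give \eqref{EBk}. In particular $\|\bfw^k\|+\|\bfz^k\|\le C(1+d_k)$. Applying \eqref{boot} with $M=1$, and then \eqref{mult}, gives the remaining bounds.
\epf

\pf{Proposition~\ref{Prop-Loc}}
We have $J(\bfxi^k)=m-|I_k|$. By Lemma~\ref{Lem-Bound} and \eqref{descent}, there is $k_0$ such that for $k\ge k_0$ the values $\cL_k$ are bounded and
\begin{equation}\label{two}
\cL_k\le\cL_{k-1}-\frac\mu2d_k^2+\frac{C_1}\rho,\qquad
|\cL_k-F(P_k)|+\|\bfw^k-\bfw_{P_k}\|\le C\Big(d_k+\frac1\rho\Big).
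\end{equation}
If $\cL_k>\cL_{k-1}-1/\rho$, the first inequality gives $d_k\le C\rho^{-1/2}$. So there is a constant $C_2\ge C_1$ such that, with $\eta:=C_2\rho^{-1/2}$ and for $k\ge k_0$,
\begin{equation}\label{rule}
\cL_k\le\cL_{k-1}+\eta,\qquad\mbox{and}\qquad\dist(\cL_k,\cV)>\eta\ \Longrightarrow\ \cL_k\le\cL_{k-1}-1/\rho .
\end{equation}
Take $\bar\rho$ so large that distinct elements of $\cV$ differ by more than $3\eta$. Let $F^*$ be the least $F\in\cV$ such that $\cL_k\le F+\eta$ for some $k\ge k_0$. It exists by \eqref{rule}, because $\cL_k$ is bounded below.

Once $\cL_k\le F^*+\eta$, this inequality persists. Otherwise some later step would increase the value into $(F^*+\eta,F^*+2\eta]$, where the distance to $\cV$ exceeds $\eta$. That contradicts \eqref{rule}.

Next suppose that $\cL_k<F^*-2\eta$ for some $k\ge k_0$. Then $\cL_{k+1}<F^*-\eta$, and by minimality $\cL_{k+1}>F+\eta$ for every $F\in\cV$ below $F^*$. So \eqref{rule} gives $\cL_{k+1}\le\cL_k-1/\rho$. Repeating the argument drives $\cL_k$ to $-\infty$, which is impossible.

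Hence $F^*-2\eta\le\cL_k\le F^*+\eta$ for large $k$. By \eqref{two}, $\frac\mu2d_k^2\le4\eta$, so $d_k\le C\rho^{-1/4}$. Using \eqref{two} again,
\[
\|\bfw^k-\bfw_{P_k}\|+\|\bfw_{P_k}-\bfw_{P_{k-1}}\|+|F(P_k)-F^*|\le C\rho^{-1/4}.
\]
The sets $\cW$ and $\cV$ are finite. So for large $\bar\rho$, the point $\bfw_{P_k}$ is eventually a constant $\bfw^*$, and
\begin{equation}\label{level}
F(P_k)=F^*\ge f(\bfw^*),\qquad|\cL_k-F^*|\le2\eta\qquad\mbox{for large }k.
\end{equation}
This completes the proof.
\epf

\section{Proofs on Global Convergence and the Rate}

We first record two lemmas. One identifies limits, and the other concerns a single exact step on a convex piece.

\begin{lemma}\label{Lem-Limit}
If $\varepsilon_k\to0$ along a subsequence, then $\bfu^k\to\bfu^*$ along it. For every cluster point $\bfz^*$ of the corresponding multipliers, $(\bfu^*,\bfz^*)$ satisfies \eqref{Pstat} with the given $\alpha,\beta$.
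\end{lemma}

\pf{Lemma~\ref{Lem-Limit}}
The first claim follows from \eqref{EBk} and $\bfr^k\to0$. Pass to a further subsequence with $\bfz^k\to\bfz^*$ and $T_k=T$. Then $\bfq^k\to\bfq^*:=\bfw^*+A^\top\bfz^*$ and $T\in\cT_s(\bfw^*-\alpha\bfq^*)$. By \eqref{C2}, $\bfq^*_T=0$ and $\bfw^*_{\oT}=0$, which gives the first inclusion. Since $J$ is lower semicontinuous and $\Phi$ is continuous, \eqref{C4} gives $\frac\beta2\|\bfz^*\|^2+\lambda J(\bfxi^*)\le\Phi(\bfxi^*+\beta\bfz^*)$. This is the second inclusion.
\epf

\begin{lemma}\label{Lem-Mono}
Let $P=(T,I)$ be feasible and $\widehat\bfz\in Z_P$. Suppose that \eqref{mult} holds and
\begin{equation}\label{exact}
\bfq^k_T=0,\qquad\bfw^k_{\oT}=0,\qquad\min\{\bfz^k_I,-\bfxi^k_I\}=0,\qquad\bfz^k_{\oI}=0 .
\end{equation}
Then, with $\bfv^j:=\bfw^j-\bfw_P$ and $\theta=\mu/(1+\mu)$,
\begin{gather}
\|\bfv^k\|^2+\mu\langle\bfv^k-\bfv^{k-1},\bfv^k\rangle+\langle\bfz^k-\widehat\bfz,\bfr^k\rangle\le0,\label{mono}\\
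\|\bfv^k\|\le\theta\|\bfv^{k-1}\|+\rho^{-1/2}\|\bfz^{k-1}-\widehat\bfz\| .\label{contract}
\end{gather}
\end{lemma}

\pf{Lemma~\ref{Lem-Mono}}
Put $\widehat\bfxi=A\bfw_P+\bfone$. The vector $\bfq^k-(\bfw_P+A^\top\widehat\bfz)$ vanishes on $T$, and $\bfv^k$ vanishes off $T$, so the two are orthogonal. Since $A\bfv^k=\bfr^k+\bfxi^k-\widehat\bfxi$, the left-hand side of \eqref{mono} equals
\[
-\langle\bfz^k-\widehat\bfz,\bfxi^k-\widehat\bfxi\rangle=\langle\bfz^k,\widehat\bfxi\rangle+\langle\widehat\bfz,\bfxi^k\rangle\le0 .
\]
By \eqref{mult}, $-\langle\bfz^k-\widehat\bfz,\bfr^k\rangle\le\|\bfz^{k-1}-\widehat\bfz\|^2/(4\rho)$. Hence $\|\bfv^k\|^2\le\theta\|\bfv^k\|\|\bfv^{k-1}\|+\|\bfz^{k-1}-\widehat\bfz\|^2/\rho$, which implies \eqref{contract}.
\epf

In the rest of this section $\bfv^k:=\bfw^k-\bfw^*$ and $k$ is large.

\pf{Theorem~\ref{Thm-Global}}
(i) By regularity, $Z_{P_k}=\{\bfz^*\}$ for a fixed $\bfz^*$. So \eqref{EBk} and \eqref{mult} give
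\begin{equation}\label{reg}
\|\bfv^k\|+\|\bfz^k-\bfz^*\|\le C\varepsilon_k,\qquad\rho^2\|\bfr^k\|^2\le C(\varepsilon_k^2+\varepsilon_{k-1}^2).
\end{equation}
For large $\bar\rho$, it follows that $(\rho+\frac\mu2)\|\bfr^k\|^2\le\frac\mu8(\varepsilon_k^2+\varepsilon_{k-1}^2)$. Then \eqref{descent} shows that $\Psi_k:=\cL_k+\frac\mu4\varepsilon_k^2$ satisfies
\begin{equation}\label{lyap}
\Psi_k\le\Psi_{k-1}-\frac\mu8(\varepsilon_k^2+\varepsilon_{k-1}^2).
\end{equation}
As $\Psi_k$ is bounded below, $\varepsilon_k\to0$. By \eqref{reg} and Lemmas~\ref{Lem-Limit} and~\ref{Lem-Stat}, the run converges to a solution of \eqref{Pstat}, and $\bfw^*$ is a strict local minimizer. By Lemma~\ref{Lem-Res}, $\bfxi^k$ has no entry in $(0,\nu/2)$, so $I_k=I(\bfw^*)$. Hence $\Psi_k$ decreases to $f(\bfw^*)$.

For the rate, use $\langle\bfz^*,\bfxi^*\rangle=0$ to expand
\[
\cL_k-f(\bfw^*)=\langle\bfw^*+A^\top\bfz^*,\bfv^k\rangle-\langle\bfz^*,\bfxi^k\rangle+\frac12\|\bfv^k\|^2+\langle\bfz^k-\bfz^*,\bfr^k\rangle+\frac\rho2\|\bfr^k\|^2 .
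\]
The first term is zero, because $\bfw^*+A^\top\bfz^*$ vanishes on $T(\bfw^*)$ and $\bfv^k$ is eventually supported there. If $z^*_i>0$, then $i\in I_k$ and $\xi^k_i\to0$, so $\pi^k_i=-\xi^k_i$. The second term is therefore at most $Cd_k^2$ by Lemma~\ref{Lem-Res}. The other terms are bounded by \eqref{reg}. With \eqref{lyap} we obtain
\[
0\le\Psi_k-f(\bfw^*)\le C(\varepsilon_k^2+\varepsilon_{k-1}^2)\le C_3(\Psi_{k-1}-\Psi_k).
\]
Thus $\Psi_k-f(\bfw^*)=O(\tau^{2k})$ with $\tau^2=C_3/(1+C_3)$. Then \eqref{lyap} gives $\varepsilon_k=O(\tau^k)$. The claims follow from \eqref{reg} and $\bfxi^k-\bfxi^*=A\bfv^k-\bfr^k$.

(ii) Suppose $\bfw^k\to\bfw^\infty$. Then $d_k\to0$, and $\|\bfxi^k-\bfxi^{k-1}\|\le\|A\|d_k+C/\rho<\nu/2$. By Lemma~\ref{Lem-Res}, $I_k$ is eventually a fixed set $I$. For $i\in I$ we have $r^k_i\ge(A\bfw^k+\bfone)_i$, so boundedness of $\bfz^k$ forces $(A\bfw^\infty+\bfone)_i\le0$. For each $i$ and $k$ there are two possibilities.
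\begin{itemize}
\item $\pi^k_i=z^k_i$. Since $z^{k-1}_i\ge\pi^{k-1}_i$, we get $\rho r^k_i\le\pi^k_i-\pi^{k-1}_i$.
\item $i\in I$ and $\pi^k_i=-\xi^k_i$. Then $r^k_i=(A\bfw^k+\bfone)_i+\pi^k_i$.
\end{itemize}
As $\bfpi^k\to0$, the positive part $\bfr^k_+$ tends to zero. The partial sums of $\bfr^k$ are bounded by \eqref{mult}. So the Ces\`aro means of $\|\bfr^k\|_1=2\|\bfr^k_+\|_1-\bfone^\top\bfr^k$ tend to zero. Hence $\varepsilon_k\to0$ along a subsequence, and Lemma~\ref{Lem-Limit} applies.

(iii) An exact run satisfies \eqref{exact} with $P=P_k$. Apply \eqref{mono} with $\widehat\bfz$ the point of $Z_{P_k}$ nearest to $\bfz^k$. By Lemma~\ref{Lem-Bound},
\[
(1+\mu)\|\bfv^k\|^2\le\mu\|\bfv^k\|\|\bfv^{k-1}\|+\frac C\rho\Big(\|\bfv^k\|+\|\bfv^{k-1}\|+\frac1\rho\Big).
\]
So $L:=\limsup\|\bfv^k\|<\infty$ satisfies $L^2\le C(L+1/\rho)/\rho$, and $L\le C/\rho$. For $i\in I(\bfw^*)$ this gives $\xi^k_i\le C/\rho<\nu/2$, hence $i\in I_k$. Also $I_k\subseteq I(\bfw^*)$, since $\bfw^*$ is feasible for $P_k$. Thus $I_k=I(\bfw^*)$.

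By Lemma~\ref{Lem-Stat}(i), $\bfw^*$ solves $P^*:=(T(\bfw^*),I(\bfw^*))$. Since $T_k\subseteq T(\bfw^*)$, we have $Z_{P^*}\subseteq Z_{P_k}$. If $\|\bfw^*\|_0=s$, then $T_k=T(\bfw^*)$ and $\bfq^k$ vanishes there. Otherwise $T_k$ contains an index $j$ with $w^*_j=0$. Then $T_k\in\cT_s(\bfw^k-\alpha\bfq^k)$ and \eqref{exact} give $\alpha\|\bfq^k\|_\infty\le|w^k_j|\le\|\bfv^k\|$. In both cases Lemma~\ref{Lem-EB} for $P^*$ yields
\begin{equation}\label{EBstar}
\dist(\bfz^k,Z_{P^*})\le C\big(\|\bfv^k\|/\alpha+d_k+\|\bfr^k\|\big).
\end{equation}

Let $V_k:=\mu\|\bfv^k\|^2+\dist(\bfz^k,Z_{P^*})^2/\rho$. Apply \eqref{mono} with $\widehat\bfz$ the point of $Z_{P^*}$ nearest to $\bfz^{k-1}$, and complete the squares:
\[
V_k+2\|\bfv^k\|^2+\mu d_k^2+\rho\|\bfr^k\|^2\le V_{k-1}.
\]
By \eqref{EBstar}, $(1+c)V_k\le V_{k-1}$ for some $c>0$, which may depend on $\rho$ and $\alpha$. So $\bfv^k$ and $\bfr^k$ tend to zero geometrically. By \eqref{mult}, $\bfz^k$ and $\bfxi^k$ converge geometrically too.
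\epf

\pf{Theorem~\ref{Thm-Rate}}
Put $\zeta_k:=\|\bfz^k-\bfz^*\|$ and $a_k:=\theta\|\bfv^k\|+\rho^{-1/2}\zeta_k$. By \eqref{contract}, $\|\bfv^k\|\le a_{k-1}$, so $d_k\le(1+1/\theta)a_{k-1}$. By \eqref{reg} and \eqref{mult}, $\zeta_k\le C(d_k+(\zeta_k+\zeta_{k-1})/\rho)$. For large $\bar\rho$ this gives $\zeta_k\le Ca_{k-1}$. Therefore $a_k\le(\theta+C\rho^{-1/2})a_{k-1}$, which proves the rate.

For the last claim, let $\bar\rho$ be so large that $\nu\le1/2$, and take $0\ne\bfw^0\in\bbS$ with $\|A\bfw^0\|\le1/2$. Set $\bfw^k=\theta^k\bfw^0$, $\bfxi^k=A\bfw^k+\bfone$ and $\bfz^k=0$. Then $\bfq^k=0$, $\bfxi^k\ge\nu\bfone$, and $\|\bfw^k\|^2+\mu d_k^2=\theta\|\bfw^{k-1}\|^2$. So this is an exact run. Its anchor $0$ is regular, because no constraint is active there.
\epf

\section{Proofs on Nonconvergence}

\pf{Theorem~\ref{Thm-Fail}}
(i) Let $\bfw^\circ$ be a local minimizer, $I:=I(\bfw^\circ)$ and $\mathbb T:=\{T\supseteq\supp\bfw^\circ:|T|=s\}$. By Lemma~\ref{Lem-Stat}(ii), $\bfw^\circ$ solves $(T,I)$ for all $T\in\mathbb T$. In particular there are finitely many local minimizers, so the constants below can be chosen uniformly. Let
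\[
U:=\{(\bfw,\bfxi):\ \bfxi_I\le0,\ \bfw_{\oT}=0\mbox{ for some }T\in\mathbb T\}.
\]
Start from $\bfu^0=(\bfw^\circ,A\bfw^\circ+\bfone)$ and $\bfz^0=0$. Let $\bfu^k$ minimize $g_{k-1}$ over $U$, and define $\bfz^k$ by \eqref{mult}. We show that this sequence stays near $\bfw^\circ$ and is an exact run.

Fix $\delta\in(0,1]$ so small that the following hold on the closed ball of radius $2\delta$ about $\bfw^\circ$: the only critical point is $\bfw^\circ$, we have $\cT_s(\bfw)\subseteq\mathbb T$, and $(A\bfw+\bfone)_i>0$ for $i\notin I$.

The optimality conditions for $\bfu^k$ are \eqref{exact} for some $P=(T,I)$ with $T\in\mathbb T$. Hence $\|H_P(\bfw^k,\bfz^k)\|\le\mu d_k+\|\bfr^k\|$. By \eqref{growth} and \eqref{mult}, for large $\bar\rho$,
\[
\|\bfz^k\|\le C_4\big(1+d_k+\|\bfz^{k-1}\|/\rho\big).
\]
Suppose $\|\bfw^{k-1}-\bfw^\circ\|\le\delta$ and $\|\bfz^{k-1}\|\le4C_4$. For large $\bar\rho$, \eqref{contract} gives $\|\bfw^k-\bfw^\circ\|\le\theta\delta+C\rho^{-1/2}\le\delta$. Then $d_k\le2$ and $\|\bfz^k\|\le4C_4$. By induction these bounds hold for all $k$, and so $\|\bfr^k\|+\alpha\|\bfq^k\|\le C/\rho$.

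For large $\bar\rho$ we now have $\xi^k_i\ge\nu$ for $i\notin I$ and $0\le\beta z^k_i<\nu$ for $i\in I$. With \eqref{exact}, the left-hand sides of \eqref{C3} and \eqref{C4} vanish. Since $J(\bfxi^k)=m-|I|$ for all $k\ge0$ and $\bfu^{k-1}\in U$, \eqref{C1} holds.

Next take any $T_k\in\cT_s(\bfw^k-\alpha\bfq^k)\subseteq\mathbb T$, and let $\bfw^+$ be the corresponding projection of $\bfw^k-\alpha\bfq^k$. Then $(\bfw^+,\bfxi^k)\in U$, and the descent lemma gives
\[
g_{k-1}(\bfw^+,\bfxi^k)\le g_{k-1}(\bfu^k)-\tfrac12(1/\alpha-\ell_g)\|\bfw^+-\bfw^k\|^2 .
\]
So $\bfw^+=\bfw^k$, which means that the left-hand side of \eqref{C2} vanishes.

The sequence is thus an exact run. Its anchor lies within $\delta+C\rho^{-1/4}\le2\delta$ of $\bfw^\circ$, so it is $\bfw^\circ$. Theorem~\ref{Thm-Global}(ii) gives the second claim.

(ii) Let $\bfw^\circ$ be a global minimizer, so that $\bfw^\circ\in\cW$ and $f(\bfw^\circ)=\min\cV$. Let $\Delta>0$ be a lower bound for the gaps in $\cV$, and choose $\bar\mu>0$ with $\bar\mu\,(\operatorname{diam}\cW)^2\le\Delta$. Comparing $\bfu^k$ with $(\bfw^\circ,A\bfw^\circ+\bfone)$ in \eqref{sub} gives
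\[
\cL_k\le f(\bfw^\circ)+\frac\mu2\|\bfw^\circ-\bfw^{k-1}\|^2+\rho\|\bfr^k\|^2 .
\]
By Proposition~\ref{Prop-Loc}, Lemma~\ref{Lem-Bound} and \eqref{level}, $F^*\le f(\bfw^\circ)+\Delta/2+C\rho^{-1/4}$. For large $\bar\rho$ this forces $F^*=f(\bfw^\circ)$. By \eqref{level} the anchor is a global minimizer, and Theorem~\ref{Thm-Global}(ii) applies.
\epf

\pf{Proposition~\ref{Prop-Open}}
(i) The conditions in \eqref{Oset} are open and invariant under positive scaling. To satisfy them, take an $s\times(n-1)$ matrix whose columns are orthogonal to $\bfone$ and such that any $s-1$ of them are independent. For $|S|=s-1$, its rows restricted to $S$ span $\Re^{s-1}$ and sum to zero. So the origin is interior to their convex hull. Since $n-1\ge s$, a small perturbation makes the $s$ rows linearly independent and preserves this property. Their convex hull then misses the origin. Use these rows, with repetitions, as the samples of each class of size $\om\ge s$. The last claim is Lemma~\ref{Lem-Const}.

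(ii) Put $\epsilon:=\sqrt{2\lambda ms}\max|X_{ij}|$, and let $\bfw$ be a global minimizer. Comparison with a constant classifier gives
\begin{equation}\label{cmp}
f(\bfw)\le\tfrac12+\lambda(m-\om)<\lambda m .
\end{equation}
Hence $I(\bfw)\neq\varnothing$ and $\|\bfw\|^2\le2\lambda m$, so $|\langle\bfx_i,\bfw_{[n-1]}\rangle|\le\epsilon$ for all $i$. Each $i\in I(\bfw)$ therefore has $y_iw_n\ge1-\epsilon>0$. Thus $I(\bfw)$ lies in one class $K_y$, and
\[
f(\bfw)\ge\tfrac12-\epsilon+\lambda(m-|I(\bfw)|).
\]
As $\epsilon<\lambda$, \eqref{cmp} forces $I(\bfw)=K_y$ and $|K_y|=\om$.

Since $w_n\ne0$, the vector $\bfw_{[n-1]}$ is supported in a set $S$ of size $s-1$. By \eqref{Oset}, a convex combination of the inequalities $(A\bfw+\bfone)_i\le0$, $i\in K_y$, reads $yw_n\ge1$. But \eqref{cmp} now gives $\|\bfw\|\le1$, so $\bfw=y\bfe_n$. This point is not {\rm P}-stationary by Lemma~\ref{Lem-Const}.

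(iii) Since $\om\le n-1$, the samples of a class are almost surely linearly independent, which gives the first condition in \eqref{Oset}. Wendel's theorem \cite{W62} states that $N$ independent points with a common symmetric density on $\Re^d$ lie in a half-space through the origin with probability $2^{1-N}\sum_{j<d}\binom{N-1}{j}$. For $N=\om$ and $d=s-1$, this is at most $2^{1-\om}\,\om^{\,s-1}$. A union bound over at most two classes and $n^{s-1}$ sets $S$ finishes the proof.
\epf

\end{document}
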